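# On Monotone Semidefinite Linear Complementarity Problems with a Lipschitzian Solution Map: A Short Proof of the $P_2$-Property

Claude

*Autonomous unpublished manuscript*

Balaji, Parthasarathy, Sampangi Raman, and Vetrivel proved that a monotone linear transformation on the real symmetric matrices has the $P_2$-property and the globally uniquely solvable (GUS) property whenever the solution map of its semidefinite linear complementarity problem is Lipschitzian. We give a short, self-contained proof of this theorem under the same hypotheses. The $P_2$-property comes from one application of the Lipschitz condition to two problems with explicit solutions. It requires neither principal subtransformations nor an existence theorem.

*Key words:* semidefinite linear complementarity problem (SDLCP); monotonicity; Lipschitz continuity; $P_2$-property; GUS-property.

*MSC subject classification:* Primary: 90C33.

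## 1. Introduction.

Write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$, and $\mathcal S^n_+$ for its positive semidefinite cone. For a linear map $L:\mathcal S^n\to\mathcal S^n$ and a matrix $Q\in\mathcal S^n$, the semidefinite linear complementarity problem SDLCP$(L,Q)$ asks for an $X$ with

$$X\in\mathcal S^n_+,\qquad L(X)+Q\in\mathcal S^n_+,\qquad X\,(L(X)+Q)=0.$$

Its solution set is denoted by $\phi_L(Q)$.

The problem goes back to Kojima et al. [10] and extends the linear complementarity problem (LCP) treated in Cottle et al. [4]. An LCP has an everywhere nonempty, Lipschitzian solution map exactly when its matrix is a P-matrix; see Mangasarian and Shiau [12] and Murthy et al. [14]. Gowda and Song [6] defined several semidefinite analogues of the P-matrix condition, including the $P_2$- and GUS-properties. The main theorem of Balaji et al. [3, Theorem 2.2] states that a monotone $L$ with Lipschitzian $\phi_L$ has both.

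Later work studied the Lipschitz condition over symmetric cones; see Balaji [2] and Jeyaraman and Vetrivel [7]. In that setting, Miao and Chen [13] derived the ultra P-property from monotonicity and the Lipschitz condition. There are also general results that deduce uniqueness from continuity. Kenderov [9] showed that a monotone set-valued map is single-valued where it is lower semicontinuous. Ma and Sun [11] used degree theory to show that the Aubin property implies strong regularity for generalized equations over $C^2$-cone reducible sets. Uniqueness alone, however, does not give the $P_2$-property, even for monotone $L$ (see §3).

Our point of comparison is the proof in [3]. It uses a connectedness argument to find $\phi_L(Q)$ for $Q\in\mathcal S^n_+$, and a compactness argument to pass the Lipschitz condition to principal subtransformations. It then combines congruence invariance, Karamardian's existence theorem [8], and an injectivity lemma in two successive block reductions. It also quotes a reformulation of the $P_2$-property from Parthasarathy et al. [15] and the implication $P_2\Rightarrow$ GUS from [6].

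We replace this chain by one construction. Given a nonzero $D$ with $D\,L(D)\,D=0$, we write down two solvable problems that violate the Lipschitz condition when $L$ is monotone (Lemma 2.2). A trace computation then gives the $P_2$-property. Solvability for every $Q$ is proved last, by the contraction principle.

Several ingredients have earlier sources. The large diagonal block in our construction, and the contradiction by loss of rank, are adapted from [3, Lemmas 2.3 and 2.4]. Identity (2) is the usual description of a tangent space to the symmetric matrices of fixed rank; see Alizadeh et al. [1]. Lemma 2.1 is standard (compare [4, 6]), the trace computation is a variant of [15, Proposition 1], and the existence argument is the usual regularization method (see Facchinei and Pang [5]). Our contribution is the pair of problems built from (3) and (4), which makes the intermediate results of [3] unnecessary.

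### 1.1. Notation and Preliminaries.

(i) As in [3], $X\succeq0$ means that $X$ is symmetric and positive semidefinite, and $X\preceq0$ means $-X\succeq0$.

(ii) The identity matrix is $I$, and $\|X\|$ is the Frobenius norm.

(iii) We call $(X,Y)$ a *complementary pair* if $X\succeq0$, $Y\succeq0$, and $XY=0$. For every such pair, $X\in\phi_L(Y-L(X))$.

We use two textbook facts.

**(F1)** If $X,Y\succeq0$, then $\langle X,Y\rangle\ge0$, with equality if and only if $XY=0$.

**(F2)** The nearest-point projection $\Pi$ of $\mathcal S^n$ onto $\mathcal S^n_+$ is nonexpansive. For $\tau>0$, the equation $X=\Pi(X-\tau Y)$ holds if and only if $(X,Y)$ is a complementary pair.

**Definition 1.1.** A linear map $L:\mathcal S^n\to\mathcal S^n$

(i) is *monotone* if $\langle L(X),X\rangle\ge0$ for every $X\in\mathcal S^n$;

(ii) has the *GUS-property* if $\phi_L(Q)$ has exactly one element for every $Q\in\mathcal S^n$;

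(iii) has the *$P_2$-property* if the conditions $X,Y\succeq0$ and $(X-Y)\,[L(X-Y)]\,(X+Y)\preceq0$ force $X=Y$.

**Definition 1.2.** The map $\phi_L$ is *Lipschitzian* if there is a constant $C>0$ with the following property. Whenever $\phi_L(Q)\neq\emptyset$ and $X'\in\phi_L(Q')$, some $Z\in\phi_L(Q)$ satisfies

$$\|Z-X'\|\le C\,\|Q-Q'\|. \tag{1}$$

This is Definition 1.5 of [3]. It does not assume that solutions always exist or that they are unique.

## 2. Main results.

Two lemmas precede the theorem. The first is the cross-complementarity of solutions of a monotone problem.

**Lemma 2.1.** *If $L$ is monotone and $X,Z\in\phi_L(Q)$, then $Z\,(L(X)+Q)=0$.*

**Proof.** Monotonicity and complementarity give

$$0\le\langle X-Z,\,L(X)-L(Z)\rangle=-\langle Z,\,L(X)+Q\rangle-\langle X,\,L(Z)+Q\rangle .$$

Both inner products on the right are nonnegative, so both vanish. Now apply (F1). □

The second lemma contains the construction.

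**Lemma 2.2.** *Let $L$ be monotone and $\phi_L$ Lipschitzian. If $D\in\mathcal S^n$ and $D\,L(D)\,D=0$, then $D=0$.*

**Proof.** Suppose that $D\ne0$. After dividing $D$ by an eigenvalue of largest modulus, we may assume that its eigenvalues lie in $[-1,1]$ and that $Dv=v$ for a unit vector $v$. Let $P$ be the orthogonal projection onto the range of $D$, and put $E=I-P$ and $W=L(D)$. Then $P-D\succeq0$ and $Pv=v$, and the hypothesis says that $PWP=0$. Hence the symmetric matrix $H=W-\tfrac12EWE$ satisfies

$$HE+EH=WE+EW-EWE=W-PWP=W. \tag{2}$$

For $t>0$, define

$$X=P-D,\qquad Y_t=t^{-1}E+t\,vv^T, \tag{3}$$

$$X'_t=e^{-tH}Pe^{-tH},\qquad Y'_t=t^{-1}e^{tH}Ee^{tH}. \tag{4}$$

All four matrices are positive semidefinite. Since $XE=0$, $Xv=0$, and $PE=0$, both (3) and (4) are complementary pairs. Thus $X\in\phi_L(Q_t)$ and $X'_t\in\phi_L(Q'_t)$, where $Q_t=Y_t-L(X)$ and $Q'_t=Y'_t-L(X'_t)$.

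As $t\downarrow0$, we have $e^{\pm tH}=I\pm tH+O(t^2)$, so $X'_t=P+O(t)$ and

$$
\begin{aligned}
Q_t&=t^{-1}E+W-L(P)+t\,vv^T,\\
Q'_t&=t^{-1}E+(HE+EH)-L(P)+O(t).
\end{aligned}
$$

By (2), $\|Q_t-Q'_t\|\to0$. Therefore (1) provides $Z_t\in\phi_L(Q_t)$ with $Z_t\to P$.

Lemma 2.1, applied to $X,Z_t\in\phi_L(Q_t)$, gives $Z_tY_t=0$. Since $Y_tv=tv$, it follows that $Z_tv=0$ for every $t>0$. In the limit $Pv=0$, which contradicts $Pv=v$. □

**Theorem 2.1 (Balaji et al. [3, Theorem 2.2]).** *If $L:\mathcal S^n\to\mathcal S^n$ is linear and monotone and $\phi_L$ is Lipschitzian, then $L$ has the $P_2$-property and the GUS-property.*

**Proof.** *The $P_2$-property.* Let $X,Y\succeq0$, put $D=X-Y$ and $S=X+Y$, and suppose that $M=D\,L(D)\,S\preceq0$. Let $S^\dagger\succeq0$ be the Moore–Penrose inverse of $S$, so that $SS^\dagger$ is the orthogonal projection onto the range of $S$. Since $\ker S=\ker X\cap\ker Y\subseteq\ker D$, this range contains the range of $D$. Hence $SS^\dagger D=D$, and

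$$\langle M,S^\dagger\rangle=\operatorname{tr}\big(L(D)\,SS^\dagger D\big)=\langle L(D),D\rangle\ge0 .$$

Applying (F1) to $-M$ and $S^\dagger$, we obtain $MS^\dagger=0$. Thus $D\,L(D)\,D=MS^\dagger D=0$, and Lemma 2.2 gives $X=Y$.

*Uniqueness.* Let $X,Z\in\phi_L(Q)$. By Lemma 2.1, each of $X$ and $Z$ annihilates both $L(X)+Q$ and $L(Z)+Q$. So $(X-Z)\,L(X-Z)=0$, and $X=Z$ by Lemma 2.2. In particular, $\phi_L(0)=\{0\}$.

*Existence.* Fix $Q$. For $0<\varepsilon<1/(2C)$, put $L_\varepsilon(X)=L(X)+\varepsilon X$, and let $\kappa$ be the operator norm of $L_\varepsilon$. For $\tau>0$, monotonicity gives

$$\|X-\tau L_\varepsilon(X)\|^2\le(1-2\tau\varepsilon+\tau^2\kappa^2)\,\|X\|^2 .$$

By (F2), the map $X\mapsto\Pi\big(X-\tau(L_\varepsilon(X)+Q)\big)$ is therefore a contraction for small $\tau$, and its fixed point $X_\varepsilon$ belongs to $\phi_L(Q+\varepsilon X_\varepsilon)$. Comparing with $\phi_L(0)=\{0\}$ in (1), we get

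$$\|X_\varepsilon\|\le C\,\|Q+\varepsilon X_\varepsilon\|\le C\|Q\|+\tfrac12\|X_\varepsilon\| .$$

So the $X_\varepsilon$ are bounded and have a limit point $X$ as $\varepsilon\downarrow0$. A limit of complementary pairs is a complementary pair, and hence $X\in\phi_L(Q)$. □

## 3. A special linear transformation.

We illustrate the construction with a Lyapunov transformation $L_A(X)=AX+XA^T$ taken from [3, Example 3.2]. The example also shows that the $P_2$-property in Theorem 2.1 does not follow from monotonicity and unique solvability. It is not used in the proof above.

**Example 3.1.** Take

$$A=\begin{bmatrix}0&-2\\2&2\end{bmatrix},\qquad D=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad\text{so that}\qquad L_A(D)=\begin{bmatrix}0&2\\2&0\end{bmatrix}.$$

The eigenvalues of $A$ have positive real parts, and $A+A^T\succeq0$. By Gowda and Song [6], these two conditions imply that $L_A$ has the GUS-property. It is also monotone, because $\langle L_A(X),X\rangle=\operatorname{tr}\big(X(A+A^T)X\big)\ge0$. Yet $D\,L_A(D)\,D=0$, so the $P_2$-property fails at $X=D$, $Y=0$.

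In the notation of Lemma 2.2, we have $P=D$, $H=L_A(D)$, and $Q_t=\operatorname{diag}(t,t^{-1})$. The only solution for $Q_t$ is $0$. The matrix $Q'_t$ lies within $O(t)$ of $Q_t$, but its solution $e^{-tH}De^{-tH}$ tends to $D\neq0$. These two problems show explicitly that $\phi_{L_A}$ is not Lipschitzian.
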